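\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{Multidimensional free-mobility equilibrium:\\ indifference, sorting and multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Savvateev, Sorokin and Weber proved that a Tiebout economy has an equilibrium with $n$ non-empty communities if small groups are ineffective and indifferent agents always have measure zero. We remove the second condition when community characteristics depend on finitely many population integrals. We also strengthen the conclusion to \emph{sorting}: communities that select their own policies in $\R^d$ select pairwise different ones. For this we assume that costs are additively separable and that marginal tastes are diffuse and opposed to extreme policies. With utilitarian policy choice and local costs that depend only on own size, sorting equilibria exist for all $n$ and $d$. If also $d\ge2$ and the communities are ex ante identical, there are at least $\max\{n,(d-1)(n-s)+1\}$ of them up to relabelling, where $s$ is the number of ones in the binary expansion of $n$. With spillovers, strategic providers and general continuous decision rules that respect unanimity, sorting equilibria exist for odd $d$ (under a condition on ties) and can fail to exist for every even $d$.

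\medskip\noindent\textbf{Keywords.} Tiebout sorting, local public goods, group formation, configuration spaces.
\end{abstract}

\section{Introduction}

Tiebout's (1956) account of local public goods needs a menu: moving reveals a person's tastes only if communities offer different things. An existence theorem for such economies should therefore produce communities that are both populated and different. Savvateev, Sorokin and Weber (2018), henceforth SSW, address the first requirement. With a continuum of agents and multidimensional preferences, they obtain an equilibrium with any prescribed number of non-empty communities. Their two main assumptions are that very small communities are prohibitively costly, and that in every conceivable state the indifferent agents have measure zero. They call the latter the \emph{hyperbola property}.

Two difficulties remain, and both appear in the most familiar model of the field. Let an agent at $x\in\R^d$ pay
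\begin{equation}\label{bench}
|x-p_i|+\frac{g}{m_i}
\end{equation}
in a community of size $m_i$, where $g>0$ is a fixed cost and the facility $p_i$ is placed at the geometric median of the members. First, the hyperbola property fails: when $p_i=p_j$ and $m_i=m_j$, everybody is indifferent between $i$ and $j$. Second, a theorem that merely dispensed with that property would say nothing useful here. One can always cut the population into $n$ equal parts with a common median. This is an equilibrium with $n$ non-empty communities, but it offers no choice.

We deal with both difficulties. Our existence theorem contains those of SSW and allows large sets of indifferent agents. We then give conditions under which endogenous policies are pairwise distinct in equilibrium, for any number of communities. In model \eqref{bench}, for any compactly supported density in dimension $d\ge2$, we obtain at least $n$ such equilibria, no two of which are relabellings of each other.

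\subsection*{Literature Review}

One-dimensional models are studied by Westhoff (1977), Alesina and Spolaore (1997) and Musatov et al.\ (2016), among others. There the communities can be ordered along a line. In higher dimensions the closest results to SSW are those of Marakulin (2019a,b). He obtains migration-proof partitions, including ones with capitals at the barycentres, from fixed-point theorems for maps that compress or expand.

The problem of excluding identical communities was studied by Caplin and Nalebuff (1997). The use of index theory for this purpose, and the discovery that the parity of the policy dimension matters, are due to their analysis of two institutions. Gomberg et al.\ (2004) develop the approach for two parties, and Gomberg (2004) gives sufficient conditions for sorting between two jurisdictions in any dimension. We know of no earlier theorem that separates an arbitrary number of multidimensional policies under general decision rules, or that gives comparable lower bounds on the number of sorting equilibria.

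Several of our tools are borrowed. Ties are resolved by purification, as in Schmeidler (1973); this part of the argument is routine. Potentials like the one behind Theorem~\ref{count} appear in Loeper (2011), Bourne and Roper (2015) and Blanchet and Carlier (2016). Minimizing ours would empty some communities, so we find other critical points by Wa\.zewski's retraction principle (see Conley (1978)) and the Lusternik--Schnirelmann covering argument. The numbers in our multiplicity bound, and the tree configurations used to obtain them, come from work on the category and Schwarz genus of configuration spaces; see Roth (2008) and Karasev (2009).

\subsection*{Model Description and Results Preview}

Each agent picks one of $n$ communities. Her cost may depend on all community sizes, on endogenous characteristics, and on parameters set by providers. This is the setting of SSW. In addition, $k$ of the communities ($0\le k\le n$) are \emph{self-governing}: their members decide on a policy in $\R^d$.

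Theorem~\ref{basic} removes the hyperbola property from the basic model, and it admits unbounded tastes. Theorem~\ref{main} covers the extended model, where a much weaker condition on ties suffices and cannot be omitted. For separable costs, diffuse tastes and odd $d$, it also gives distinct policies under continuous decision rules that respect unanimity. Theorem~\ref{even} shows that this generality is unattainable for even $d$. Theorem~\ref{count} shows that parity ceases to matter when policies are utilitarian and local costs depend only on own size, and it bounds the number of equilibria from below.

The sorting results rest on one observation. If two sizeable communities have nearly the same policy, their residents are split by a threshold on the marginal benefit of moving from one policy towards the other. In at least one of the two, the residents then agree almost unanimously on moving further apart. This keeps all our constructions away from states with coinciding policies.

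Sections 2 and 3 treat the basic and the extended model. Section 4 turns to efficient policy choice, and Section 5 concludes. Proofs are in the Appendix.

\section{Basic model}

Agents form an atomless probability space $(X,F)$. The set of communities is $N=\{1,\dots,n\}$ with $n\ge2$, and
\[
M=\Big\{m\in\R^n: m_i>0,\ \sum_i m_i=1\Big\}
\]
is the set of size vectors. Agent $x$ pays $c_i(x,m)\in\R$ in community $i$, where $c_i$ is measurable in $x$ and continuous in $m$. A community is \emph{best} for her if it minimizes this cost. An \emph{equilibrium with non-empty communities} is a measurable partition of $X$, with sizes $m\in M$, in which almost every agent belongs to a best community.

We use the following form of small-group ineffectiveness.

\begin{assumption}\label{small}
There is $\epsilon\in(0,1/n)$ such that, whenever $\min_j m_j=\epsilon$, some community of size $\epsilon$ is best only for a set of agents of measure less than $\epsilon$.
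\end{assumption}

In SSW, costs diverge uniformly as a community shrinks and stay bounded above in the largest community. A small enough community is then best for almost nobody, so Assumption~\ref{small} holds.\footnote{We read their upper bound as uniform over $m_i\ge 1/n$, which is how their proof uses it. A separate bound for each $m_i$ would not suffice: take $n=2$, $c_1=1/(m_1m_2)$ and $c_2=c_1+1$.} The assumption also holds for $c_i=x_i+g/m_i$ with any integrable vector $x$ of taste shocks, because $F\{|x|>t\}=o(1/t)$. This includes logit and probit tastes.

\begin{theorem}\label{basic}
Under Assumption~\ref{small} there is an equilibrium in which every community has size greater than $\epsilon$.
\end{theorem}

Nothing is assumed about indifference. In particular, the theorem covers distance costs to fixed centres on a line, the case SSW single out as lying outside their result.

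\section{Extended model}

Let $P$ be the closed unit ball of $\R^d$. Communities $1,\dots,k$ are self-governing and have policies $p_i\in P$. Community characteristics $v$ lie in $V$, and provider $i$ sets parameters $z_i\in Z_i$. The sets $V$ and $Z=\prod_iZ_i$ are non-empty, compact, convex and finite-dimensional. A \emph{state} is
\[
\theta=(m,p,v,z)\in\Theta=M\times P^k\times V\times Z .
\]
Costs $c_i(x,\theta)$ are measurable in $x$ and continuous in $\theta$. Assumption~\ref{small} is now imposed at every state with $\min_jm_j=\epsilon$.

Provider $i$ has a continuous utility $u_i(\theta)$, quasi-concave in $z_i$. Her feasible set $\bar Z_i(m,p,v)\subset Z_i$ is non-empty, compact and convex, and it varies continuously.\footnote{SSW state only a closed graph condition, but lower hemicontinuity is needed for their theorem too. Let $x$ be uniform on $[-1,1]$, $c_1=1/m_1+x+2-4z$ and $c_2=1/m_2$. Let a provider maximize $z$ over $\{0\}$ if $m_1<1/2$ and over $[0,1]$ otherwise. Then one of the two communities always attracts nobody.}

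An \emph{assignment} is a measurable $\alpha:X\to[0,1]^n$ with $\sum_i\alpha_i=1$. Partitions are the assignments with values in $\{0,1\}^n$. Write $D_i(\alpha)=\int\alpha_i\,dF$ for the sizes. We call $\alpha$ \emph{optimal at $\theta$} if, for each $i$, community $i$ is best for almost every $x$ with $\alpha_i(x)>0$. The set $\A$ of assignments carries the weak topology of $L^2$, in which it is sequentially compact. Continuity on $\A$ means sequential continuity.

Characteristics are generated by a continuous map $\Gamma:\A\times\Theta\to V$. The \emph{decision rule} of community $i\le k$ is a continuous map $W_i:\A\times\Theta\to\R^d$, which gives the direction in which the community would revise its policy.

\begin{definition}
An \emph{equilibrium} is a state $\theta\in\Theta$ and a partition $\alpha$, optimal at $\theta$, such that
\[
D(\alpha)=m,\qquad \Gamma(\alpha,\theta)=v,\qquad W_i(\alpha,\theta)=0\quad(i\le k),
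\]
and each $z_i$ maximizes $u_i$ over $\bar Z_i(m,p,v)$ given the other coordinates of $\theta$. It is a \emph{sorting equilibrium} if $p_1,\dots,p_k$ are pairwise distinct.
\end{definition}

Since $m\in M$, all communities are non-empty by definition. The next assumption replaces the hyperbola property.

\begin{assumption}\label{ties}
At each state $\theta$ with pairwise distinct policies, at least one of the following holds.
\begin{enumerate}
\item[(a)] Almost every agent has a unique best community.
\item[(b)] There are finitely many integrable functions $\phi_l$, which may depend on $\theta$, such that $\Gamma(\alpha,\theta)$ and all $W_i(\alpha,\theta)$ depend on $\alpha$ only through the numbers $\int\alpha_j\phi_l\,dF$.
\end{enumerate}
\end{assumption}

The last two assumptions concern only self-governing communities and are void when $k=0$.

\begin{assumption}\label{taste}
For $i\le k$ we have $c_i(x,\theta)=\tau(x,p_i)+h_i(\theta)$ with $h_i$ continuous. The function $\tau(x,q)$ is measurable in $x$ and $L$-Lipschitz in $q$ on an open ball containing $P$. For each $q\in P$ and almost every $x$, the function $\tau(x,\cdot)$ is continuously differentiable near $q$. The marginal benefit $\xi(x,q)=-\nabla_q\tau(x,q)$ has two properties.
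\begin{enumerate}
\item[(a)] It is diffuse: $F\{x:a\cdot\xi(x,q)=b\}=0$ for all $q\in P$, $a\ne0$ and $b\in\R$.
\item[(b)] It opposes extreme policies: if $|q|=1$, then $q\cdot\xi(x,q)<0$ for almost every $x$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{unan}
Decision rules respect unanimity. That is, if $D_i(\alpha)>0$ and a vector $a$ satisfies $a\cdot\xi(x,p_i)>0$ almost everywhere on $\{\alpha_i>0\}$, then $a\cdot W_i(\alpha,\theta)>0$.
\end{assumption}

For example, let $F$ have a density on $P$ and let $\tau(x,q)=|x-q|^\gamma$, with $\gamma\ge1$ if $d\ge2$ and $\gamma>1$ if $d=1$. Then $\xi$ is a positive multiple of $x-q$, which gives (b). For $d\ge2$, a level set of $a\cdot\xi$ meets each sphere around $q$ in a hyperplane section, which gives (a). For $d=1$, (a) holds because $\xi$ is strictly monotone in $x$.

In this example the barycentre rule $W_i=\int\alpha_i(x)(x-p_i)\,dF$ respects unanimity. So does every weighted utilitarian rule $W_i=\int\alpha_i\,\omega_i\,\xi(\cdot,p_i)\,dF$ with bounded positive weights $\omega_i(x)$. Different communities may use different rules, and the terms $h_i$ may carry any continuous spillovers.

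\begin{theorem}\label{main}
Let Assumptions \ref{small}--\ref{unan} hold. If $k\le1$ or $d$ is odd, there is a sorting equilibrium in which all $n$ communities have size greater than $\epsilon$.
\end{theorem}

\begin{remark}
The case $k=0$ contains the extended theorem of SSW, with their small-group condition read uniformly, as in their basic model. Let $X$ be the disjoint union of their type spaces. Their characteristics $v(I,z)$ are continuous in the partition $I$ for the symmetric difference metric. Under the hyperbola property, the optimal partition $I[\theta]$ is unique, and it is continuous in that metric by dominated convergence. So we may take $\Gamma(\alpha,\theta)=v(I[\theta],z)$. If characteristics are continuous functions of finitely many integrals, as in their leading example, then Assumption~\ref{ties}(b) holds and the hyperbola property is not needed.
\end{remark}

\begin{remark}
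Assumption~\ref{ties} cannot be deleted. Let $k=0$, $n=2$ and $X=V=[0,1]$, with $F$ uniform. Put
\[
c_1=\frac1{m_1}+v\sin\frac{2\pi x}{v},\qquad c_2=\frac1{m_2},\qquad
\Gamma(\alpha)=\max_{0\le t\le1}\Big|\int_0^t(\alpha_1-D_1(\alpha))\,dx\Big|,
\]
where the sine term is $0$ at $v=0$. If $v>0$, community 1 is the trace of a $v$-periodic set, which fills some fraction $\rho$ of each period. Then $|\int_0^t(\alpha_1-\rho)\,dx|\le v/4$ for all $t$, so $\Gamma\le v/2<v$. If $v=\Gamma=0$, then $\alpha_1$ is constant, so a partition leaves one community empty. Hence no equilibrium exists.
\end{remark}

The restriction on $(k,d)$ in Theorem~\ref{main} is exact.

\begin{theorem}\label{even}
For every even $d$ and all $2\le k\le n$, there is an economy satisfying Assumptions \ref{small}--\ref{unan} in which every equilibrium has $p_1=\dots=p_k$. It has a uniform population on $P$ and quadratic $\tau$, and its decision rule can be taken arbitrarily close to the barycentre rule.
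\end{theorem}

\section{Efficiency and Multiplicity}

Theorem~\ref{main} does not cover the benchmark \eqref{bench} in the plane. That model has a further feature, however: each facility is placed efficiently for its users. We now show that this restores sorting in every dimension.

\begin{definition}
An economy is \emph{utilitarian} if $k=n$, there are no characteristics or provider parameters, and
\[
c_i=\tau(x,p_i)+h_i(m_i),\qquad W_i=\int\alpha_i(x)\,\xi(x,p_i)\,dF .
\]
Here $\tau$ satisfies Assumption~\ref{taste}, each $h_i$ is continuous on $(0,1]$, and $h_i(t)\to+\infty$ as $t\to0$. The economy is \emph{symmetric} if $h_1=\dots=h_n$.
\end{definition}

The equation $W_i=0$ is the first-order condition for minimizing the members' total cost, and it is sufficient when $\tau$ is convex in the policy. It gives the geometric median for $\tau=|x-q|$ and the barycentre for $\tau=|x-q|^2$. The functions $h_i$ need not be monotone, so congestion is allowed. We count equilibria by their states $(m,p)$, and we let $s$ be the number of ones in the binary expansion of $n$.

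\begin{theorem}\label{count}
Every utilitarian economy has a sorting equilibrium. If $d\ge2$, it has at least $n$ of them. If $d\ge2$ and the economy is symmetric, it has at least
\[
\max\{\,n,\ (d-1)(n-s)+1\,\}
\]
sorting equilibria, no two of which differ by a relabelling of the communities.
\end{theorem}

After rescaling, the theorem applies to \eqref{bench} for every compactly supported density in dimension $d\ge2$. The support need not be convex or connected. Since $s\le\log_2(n+1)$, the bound is asymptotic to $(d-1)n$.

\begin{remark}
For $n=2$ the bound for symmetric economies equals $d$, and it is attained. Let $F$ be uniform on an ellipsoid $\Lambda P$, where $\Lambda$ is diagonal with distinct entries in $(0,1)$. Take $\tau=|x-q|^2$ and $h_i(t)=g/t$. In a sorting equilibrium the border is a hyperplane normal to $a=p_1-p_2$. Both barycentres are then multiples of $\Lambda^2a$, so $a$ lies on one of the $d$ axes.

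Fix an axis and parametrize the cut by $m_1$. On the border, the difference between the distance costs to the two barycentres is bounded, smooth near $m_1=1/2$, and zero there. Its absolute value is thus at most a constant times $|m_1-1/2|$. The difference in taxes is at least $8g|m_1-1/2|$ in absolute value. For large $g$, the central cut is therefore the only equilibrium on that axis.
\end{remark}

\section{Discussion}

The hyperbola property does two jobs in SSW. It makes demand continuous, and it excludes identical communities by assumption. The first job is unnecessary when characteristics depend on finitely many aggregates. The second can be done by the residents themselves, because their self-selection pushes nearby policies apart. In even dimensions a general decision rule can still make the whole configuration of policies rotate without coming to rest. The potential of a utilitarian economy rules this out.

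We make no claim that the equilibria found here are stable or socially optimal. We also do not know whether the bound of Theorem~\ref{count} is attained for $n\ge3$, or which other economies guarantee sorting in even dimensions.

\section*{Appendix}

Besides Berge's theorem and standard facts about degree and cohomology, we use two published results.

\begin{lemma}[Dvoretzky, Wald and Wolfowitz (1951)]\label{dww}
Given an assignment $\alpha$ on an atomless probability space and finitely many integrable functions $\phi_l$, there is a partition $\alpha'$ with $\int\alpha'_i\phi_l\,dF=\int\alpha_i\phi_l\,dF$ for all $i$ and $l$.
\end{lemma}

\begin{lemma}[Cellina (1969)]\label{cel}
Let a correspondence from a compact metric space to a compact convex subset $Z$ of a Euclidean space have a closed graph and non-empty convex values. For each $\sigma>0$ there is a continuous map into $Z$ whose graph lies within distance $\sigma$ of the graph of the correspondence.
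\end{lemma}

Two simple facts will be used repeatedly.

\emph{Purification.} Suppose that $(\theta,\alpha)$ meets all the conditions for a sorting equilibrium, except that $\alpha$ is only an assignment. Then $\theta$ is the state of a sorting equilibrium. Indeed, under Assumption~\ref{ties}(a), $\alpha$ is already a partition. Under (b), apply Lemma~\ref{dww} to the $\phi_l$, the constant $1$, and the indicators of the sets $\{x:i\text{ is not best}\}$.

\emph{Limits.} If $\alpha^t\to\alpha$ weakly and $\alpha^t_i\to0$ almost everywhere on a set $S$, then $\alpha_i=0$ almost everywhere on $S$. This holds because $\int_S\alpha_i\,dF=\lim\int_S\alpha^t_i\,dF=0$.

Put $M_\epsilon=\{m\in M:\min_im_i\ge\epsilon\}$, $\bar m=(1/n,\dots,1/n)$ and $E=\{w\in\R^n:\sum_iw_i=0\}$. For $i\le k$ define the mean marginal benefit
\[
\Xi_i(\alpha,\theta)=\frac1{m_i}\int\alpha_i(x)\,\xi(x,p_i)\,dF .
\]
By dominated convergence, $q\mapsto\xi(\cdot,q)$ is continuous into $L^2$, so $\Xi_i$ is continuous. We say that $w\in\R^k$ \emph{supports} $\alpha$ at $p$ if, for all $i,j\le k$,
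\[
\tau(x,p_i)+w_i\le\tau(x,p_j)+w_j\quad\text{almost everywhere on }\{\alpha_i>0\}.
\]
An assignment that is optimal at $\theta$ is supported by $w_i=h_i(\theta)$.

\begin{claim}\label{repel}
Let Assumptions \ref{taste} and \ref{unan} hold and fix $\epsilon>0$. The following is true for all sufficiently small $\delta>0$. Suppose that $\theta$ has $m\in M_\epsilon$, that $D(\alpha)=m$, and that some $w$ supports $\alpha$ at $p$. If $0<|p_i-p_j|\le\delta$ and $a=(p_i-p_j)/|p_i-p_j|$, then at $(\alpha,\theta)$:
\begin{enumerate}
\item[(i)] $a\cdot(\Xi_i-\Xi_j)>0$;
\item[(ii)] $a\cdot W_i$ and $a\cdot\Xi_i$ are both positive, or $a\cdot W_j$ and $a\cdot\Xi_j$ are both negative.
\end{enumerate}
\end{claim}

\begin{proof}
Otherwise there is a sequence of counterexamples $(\theta^t,\alpha^t,w^t)$, with a fixed pair $i,j$, such that $|p^t_i-p^t_j|\to0$. Pass to a subsequence with $\theta^t\to\theta$, $\alpha^t\to\alpha$ and $a^t\to a$. Then $D(\alpha)=m$ and $p_i=p_j=q$ for some $q\in P$. Set
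\[
y^t(x)=\frac{\tau(x,p^t_j)-\tau(x,p^t_i)}{|p^t_i-p^t_j|},\qquad
b^t=\frac{w^t_i-w^t_j}{|p^t_i-p^t_j|}.
\]
Almost everywhere, $y^t\ge b^t$ on $\{\alpha^t_i>0\}$ and $y^t\le b^t$ on $\{\alpha^t_j>0\}$. Both sets have positive measure and $|y^t|\le L$, so $|b^t|\le L$. We may therefore assume that $b^t\to b$.

By the mean value theorem, $y^t(x)\to y(x)=a\cdot\xi(x,q)$ almost everywhere. The fact on limits gives $\alpha_i=0$ on $\{y<b\}$ and $\alpha_j=0$ on $\{y>b\}$. The set $\{y=b\}$ is null by Assumption~\ref{taste}(a). Thus, almost everywhere, $y>b$ on $\{\alpha_i>0\}$ and $y<b$ on $\{\alpha_j>0\}$. Hence
\[
a\cdot\Xi_i>b>a\cdot\Xi_j .
\]
If $b\ge0$, unanimity gives $a\cdot W_i>0$. If $b\le0$, unanimity for the direction $-a$ gives $a\cdot W_j<0$. So (i) and (ii) hold in the limit. The inequalities are strict, so they hold for large $t$, a contradiction.
\end{proof}

We will compare the decision rules with an explicit vector field. For $k\ge1$ and $0<\delta<2/k$, let
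\[
\Omega=\{p\in(\R^d)^k:\ |p_i|<1,\ |p_i-p_j|>\delta\text{ for }i\ne j\}.
\]
If $k=1$, put $J=0$. If $k\ge2$ and $d$ is odd, write $\R^d=\mathbb C^{(d-1)/2}\times\R$, and let $J$ multiply the first factor by $\sqrt{-1}$ and the second by $0$. In both cases $J$ is skew-symmetric. Define
\[
Q_i(p)=\frac1k\sum_{j\ne i}\frac{p_i-p_j}{|p_i-p_j|}-p_i+Jp_i .
\]
Adding the rotation $J$ is the classical device for reducing an Euler characteristic to the fixed set of a circle action.

\begin{claim}\label{field}
On $\overline\Omega$ we have $p_i\cdot Q_i<0$ if $|p_i|=1$, and $(p_i-p_j)\cdot(Q_i-Q_j)>0$ if $|p_i-p_j|=\delta$. Moreover, $\deg(-Q,\Omega,0)=k!$.
\end{claim}

\begin{proof}
If $|p_i|=1$, then $p_i\cdot Q_i\le(k-1)/k-1<0$. The map $y\mapsto y/|y|$ is monotone, being the gradient of a convex function. So each third community contributes a non-negative amount to $(p_i-p_j)\cdot(Q_i-Q_j)$. When $|p_i-p_j|=\delta$, this quantity is therefore at least $2\delta/k-\delta^2>0$.

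For $k=1$ the map $-Q$ is the identity. Let $k\ge2$. Skew-symmetry gives $\sum_iJp_i\cdot Q_i=\sum_i|Jp_i|^2$, so at a zero of $Q$ all $p_i$ lie on the last axis. There the equations say that the point of rank $l$ has coordinate $(2l-k-1)/k$. Hence $Q$ has exactly $k!$ zeros, all in $\Omega$.

At each zero the derivative of $-Q$ is block diagonal. On the coordinates along the axis it is the identity. On the others it is a complex-linear map $S-\sqrt{-1}\,\mathrm{Id}$, with $S$ a real symmetric matrix. This map is invertible, so its real determinant is positive. Every zero therefore has index $+1$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{basic} and \ref{main}]
Theorem~\ref{basic} is the case of Theorem~\ref{main} in which $k=0$ and $V,Z$ are points. When $k=0$, omit all policy coordinates below. Otherwise take $\delta<2/k$ as in Claim~\ref{repel}, for the $\epsilon$ of Assumption~\ref{small}.

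Let $O$ be an open ball containing $V\times Z$, let $\pi$ be the nearest-point projection onto $V\times Z$, and fix $y^0\in V\times Z$. Put $U=\operatorname{int}M_\epsilon\times\Omega\times O$, the interior being taken in $\bar m+E$. To a point $(m,p,y)\in\overline U$ we attach the state $\theta=(m,p,\pi y)$. For $\alpha\in\A$ and $\zeta\in Z$ define
\begin{align*}
G^0&=\big(m-D(\alpha),\ -W(\alpha,\theta),\ y-(\Gamma(\alpha,\theta),\zeta)\big),\\
G^1&=\big(m-D(\alpha),\ -\Xi(\alpha,\theta),\ y-(\Gamma(\alpha,\theta),\zeta)\big),\\
G^2&=\big(m-D(\alpha),\ -Q(p),\ y-(\Gamma(\alpha,\theta),\zeta)\big),\\
G^3&=\big(\bar m-m,\ -Q(p),\ y-y^0\big).
\end{align*}
The first components lie in $E$. Define $G^\lambda$ for $\lambda\in[0,3]$ by piecewise linear interpolation.

\emph{Step 1: if $(m,p,y)\in\partial U$ and $\alpha$ is optimal at $\theta$, then $G^\lambda\ne0$.}
If $y\in\partial O$, the last component is $y$ minus a point of $V\times Z$, so it is non-zero. If $m\in\partial M_\epsilon$, Assumption~\ref{small} provides an $i$ for which both $m_i-D_i(\alpha)$ and $1/n-m_i$ are positive.

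Now let $p\in\partial\Omega$. For $\lambda\ge2$, Claim~\ref{field} gives $Q(p)\ne0$. For $\lambda\le2$, a zero would have $D(\alpha)=m$. If $|p_i|=1$, then $p_i\cdot W_i$, $p_i\cdot\Xi_i$ and $p_i\cdot Q_i$ are all negative, by Assumptions \ref{taste}(b) and \ref{unan} and Claim~\ref{field}. If $|p_i-p_j|=\delta$, then Claim~\ref{repel}(ii) excludes $\lambda\in[0,1]$, while Claims \ref{repel}(i) and \ref{field} exclude $\lambda\in[1,2]$.

\emph{Step 2: smoothing.}
By Berge's theorem and quasi-concavity, the providers' joint best response has a closed graph and non-empty convex values on the compact set of states with $m\in M_\epsilon$. Let $\zeta^\sigma(\theta)$ be an approximation from Lemma~\ref{cel}, and let
\[
\alpha^\sigma_i(\theta)(x)=\frac{\exp(-c_i(x,\theta)/\sigma)}{\sum_j\exp(-c_j(x,\theta)/\sigma)} .
\]
Substituting these for $\zeta$ and $\alpha$ gives a continuous homotopy $G^\lambda_\sigma$ on $\overline U$.

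Suppose that $\sigma_t\to0$ and $\theta^t\to\theta$. If $i$ is not best for $x$ at $\theta$, then $\alpha_i^{\sigma_t}(\theta^t)(x)\to0$. So every weak subsequential limit of $\alpha^{\sigma_t}(\theta^t)$ is optimal at $\theta$. Likewise, every subsequential limit of $\zeta^{\sigma_t}(\theta^t)$ is a best response at $\theta$.

If the homotopy had zeros on $\partial U$ for arbitrarily small $\sigma$, a convergent subsequence would contradict Step 1. Hence, for small $\sigma$, homotopy invariance, the product formula and Claim~\ref{field} give
\[
\deg(G^0_\sigma,U,0)=\deg(G^3,U,0)=(-1)^{n-1}k!\ne0 .
\]

\emph{Step 3: passing to the limit.}
Take zeros of $G^0_\sigma$ and a convergent subsequence as $\sigma\to0$. In the limit $G^0=0$, with $\alpha$ optimal and $\zeta$ a best response. The last component shows that $y\in V\times Z$, so $v=\Gamma(\alpha,\theta)$ and $z=\zeta$. The other components give $D(\alpha)=m$ and $W=0$. By Step 1 the limit point lies in $U$, so all sizes exceed $\epsilon$ and the policies are distinct. Purification completes the proof.
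\end{proof}

\begin{proof}[Proof of Theorem \ref{even}]
Let $J$ be multiplication by $\sqrt{-1}$ on $\R^d=\mathbb C^{d/2}$. Let $F$ be uniform on $P$, with no characteristics or provider parameters. Put $c_i=|x-p_i|^2+g/m_i$ for $i\le k$, and $c_i=g/m_i$ for $i>k$. Let $\kappa$ be an upper bound for the density of $a\cdot x$, where $a$ is any unit vector. For $0<\eta<1/(2\kappa)$ define
\[
W_i=\int\alpha_i(x)(x-p_i)\,dF+\eta\,D_i(\alpha)\,J\!\int\alpha_i(x)\,x\,dF .
\]
Assumption~\ref{small} holds once $g/\epsilon>gn+4$. Assumptions \ref{ties}(b) and \ref{taste} are clear. To check unanimity, suppose that $|a|=1$ and $a\cdot(x-p_i)>0$ almost everywhere on $\{\alpha_i>0\}$. The members with $a\cdot(x-p_i)>t$ have mass at least $D_i-\kappa t$. So, if $D_i>0$,
\[
a\cdot W_i\ge\int_0^{D_i/\kappa}(D_i-\kappa t)\,dt-\eta D_i^2=\Big(\frac1{2\kappa}-\eta\Big)D_i^2>0 .
\]

Consider an equilibrium, and let $b_i$ be the barycentre of community $i\le k$. Then $p_i=b_i+\eta m_iJb_i$. Replace each $p_i$ by $e^{tJ}p_i$ and keep the terms $g/m_i$ fixed. Since $F$ is rotation invariant, $\int\min_ic_i\,dF$ does not depend on $t$. The total cost of the equilibrium partition is at least this integral, with equality at $t=0$. Its derivative at $t=0$ therefore vanishes:
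\[
0=-2\sum_{i\le k}m_i(b_i-p_i)\cdot Jp_i=2\eta\sum_{i\le k}m_i^2|b_i|^2 .
\]
Hence $b_i=0$, and so $p_i=0$, for all $i\le k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
A utilitarian economy satisfies Assumptions \ref{ties}(b) and \ref{unan}. Subtracting $\tau(x,0)$ from all costs, we may assume that $|\tau|\le L$ for policies in $P$. Choose $\epsilon\in(0,1/n)$ such that
\begin{equation}\label{eps}
h_i(t)>h_j(t')+2L\qquad\text{for all $i,j$, all $t\le\epsilon$ and all $t'\ge1/n$.}
\end{equation}
Choose $\delta$ as in Claim~\ref{repel}, and put
\[
C=\{p\in P^n:|p_i-p_j|\ge\delta\text{ for }i\ne j\},\qquad K=M_\epsilon\times C,\qquad B=\partial M_\epsilon\times C .
\]
Steps 4 and 5 each use a fixed compact family of configurations of distinct points. We take $\delta$ small enough that $C$ contains both families.

Let $R$ be the set of equilibrium states in $K$. If $R$ is infinite there is nothing to prove, so assume that it is finite, possibly empty. No constraint defining $K$ binds at a point of $R$, by \eqref{eps}, Assumption~\ref{taste}(b) and Claim~\ref{repel}(i). So $R$ lies in the interior of $K$.

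\emph{Step 1: a potential.}
For $\theta=(m,p)$ define
\[
T(m,p)=\min_{D(\alpha)=m}\sum_i\int\alpha_i\,\tau(x,p_i)\,dF,\qquad
\Phi(\theta)=T(m,p)+\sum_i\int_1^{m_i}h_i(t)\,dt .
\]
The minimum is attained by compactness, and $T(\cdot,p)$ is finite and convex on the closed simplex. For $m\in M$, let $\mathcal S(\theta)$ be the set of pairs $(\alpha,w)\in\A\times E$ such that $D(\alpha)=m$ and $w$ supports $\alpha$ at $p$.

A vector $w$ supports $\alpha$ exactly when $\alpha$ minimizes $\sum_i\int\alpha_i(\tau(x,p_i)+w_i)\,dF$ over $\A$. So $(\alpha,w)\in\mathcal S(\theta)$ exactly when $\alpha$ attains $T(m,p)$ and $-w$ is a subgradient of $T(\cdot,p)$ at $m$. Thus $\mathcal S(\theta)$ is a \emph{product} of two non-empty convex sets.

All communities are populated, so $|w_i-w_j|\le2L$ on $\mathcal S(\theta)$. If $\theta^t\to\theta$, any sequence of elements of $\mathcal S(\theta^t)$ therefore has a convergent subsequence. Its limit is in $\mathcal S(\theta)$ by the fact on limits. In particular, $\Phi$ is continuous.

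For a direction $Y=(\dot m,\dot p)\in E\times(\R^d)^n$, put
\begin{equation}\label{dini}
\Phi^+(\theta;Y)=\max_{(\alpha,w)\in\mathcal S(\theta)}\Big[\sum_i(h_i(m_i)-w_i)\,\dot m_i-\sum_im_i\,\Xi_i(\alpha,\theta)\cdot\dot p_i\Big].
\end{equation}
This function is convex in $Y$ and upper semicontinuous in $\theta$. It bounds from above the upper right derivative of $\Phi$ along any $C^1$ curve through $\theta$ with velocity $Y$. To see this, let $\theta'=(m',p')$ be a later point of the curve, and take $(\alpha,w)\in\mathcal S(\theta)$ and $(\alpha',w')\in\mathcal S(\theta')$. Comparing the minimizer $\alpha'$ with $\alpha$ gives
\[
T(\theta')-T(\theta)\le-w'\cdot(m'-m)+\sum_i\int\alpha_i\,[\tau(x,p_i')-\tau(x,p_i)]\,dF .
\]
Divide by the time increment and let it tend to zero. Every limit point $w''$ of $w'$ satisfies $(\alpha,w'')\in\mathcal S(\theta)$, by the product structure. The bound follows by dominated convergence.

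\emph{Step 2: a descending flow.}
We show that at every $\theta\in K\setminus R$ some $Y$ satisfies
\begin{equation}\label{cond}
\begin{gathered}
\Phi^+(\theta;Y)<0,\qquad \dot m_i<0\ \text{ if }m_i=\epsilon,\qquad p_i\cdot\dot p_i<0\ \text{ if }|p_i|=1,\\
(p_i-p_j)\cdot(\dot p_i-\dot p_j)>0\ \text{ if }|p_i-p_j|=\delta .
\end{gathered}
\end{equation}
The vectors $\Xi(\alpha,\theta)$ with $(\alpha,w)\in\mathcal S(\theta)$ form a compact convex set. Let $\dot p$ be its shortest element in the norm $\|\dot p\|^2=\sum_im_i|\dot p_i|^2$. The second sum in \eqref{dini} is then at least $\|\dot p\|^2$. The two conditions on $\dot p$ hold by Assumption~\ref{taste}(b) and Claim~\ref{repel}(i).

If $\theta\in B$, let $\dot m$ transfer mass at unit rate from each community of size $\epsilon$ to one largest community. The first sum in \eqref{dini} is then negative, by \eqref{eps} and $|w_i-w_j|\le2L$.

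If $\theta\notin B$, let $-\dot m$ be the shortest of the orthogonal projections onto $E$ of the vectors $(h_i(m_i)-w_i)_i$, as $(\alpha,w)$ ranges over $\mathcal S(\theta)$. Then $\Phi^+(\theta;Y)\le-|\dot m|^2-\|\dot p\|^2$. Suppose that $Y=0$. By the product structure, a single pair $(\alpha,w)\in\mathcal S(\theta)$ would have $\Xi=0$ and $h_i(m_i)-w_i$ independent of $i$. This $\alpha$ would be optimal at $\theta$, and purification would give $\theta\in R$. So $Y\ne0$, and \eqref{cond} holds.

Conditions \eqref{cond} are convex in $Y$ and invariant under positive scaling. For fixed $Y$ they persist at nearby points of $K$. A partition of unity therefore gives a smooth field $Y$ near $K\setminus R$, with $|Y|\le1$, that satisfies \eqref{cond} on $K\setminus R$. In a symmetric economy we average it over all relabellings, which makes it equivariant.

Multiply the field by $\min\{1,\operatorname{dist}(\cdot,R)\}$ and set it to zero on $R$. It is now continuous near $K$ and locally Lipschitz off $R$, and no trajectory reaches or leaves $R$ in finite time. It therefore generates a continuous local flow $\varphi_t$. By Step 1, $\Phi$ strictly decreases along non-constant trajectories in $K$.

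\emph{Step 3: a cover of $K$.}
By \eqref{cond}, a trajectory starting in $K$ stays there until it meets $B$, and then it leaves $K$ at once. Hence the set $U_0$ of points of $K$ whose trajectories meet $B$ is open in $K$, and the hitting time is continuous on it. So the flow gives a deformation retraction of $U_0$ onto $B$.

The set $A=K\setminus U_0$ is compact and forward invariant. The limit set of a trajectory in $A$ is non-empty and invariant, and $\Phi$ is constant on it. It therefore lies in $R$.

Let $\Phi_1<\dots<\Phi_r$ be the values of $\Phi$ on $R$, and put $\Phi_{r+1}=+\infty$. In a symmetric economy $\Phi$ is invariant under relabelling. So for every part of the theorem it suffices to bound $r$ from below.

Let $\mathcal O$ be a union of disjoint open balls of equal radius, centred at the points of $R$ and lying in the interior of $K$. By compactness there is $\eta>0$ with $\Phi\circ\varphi_1\le\Phi-\eta$ on $A\setminus\mathcal O$. We prove the following by induction on $l\le r$:
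\begin{quote}
If $A'\subset A$ is compact and $\Phi<\Phi_{l+1}$ on $A'$, then there are $l$ times such that every trajectory from $A'$ is in $\mathcal O$ at one of them.
\end{quote}
For $l=0$ the set $A'$ is empty, because limit sets lie in $R$. For $l\ge1$, the limit of $\Phi$ along each trajectory from $A'$ is at most $\Phi_l$. By compactness and monotonicity, $\Phi<\Phi_l+\eta$ on $\varphi_t(A')$ for some $t$. Then $\Phi<\Phi_l$ on the compact set $\varphi_1(\varphi_t(A')\setminus\mathcal O)$. Take the $l-1$ times for this set, shift them by $t+1$, and add the time $t$. This completes the induction.

Let $t_1,\dots,t_r$ be the times obtained for $A'=A$. For $1\le l\le r$, let $U_l$ consist of the points of $K$ whose trajectories avoid $B$ during $[0,t_l]$ and lie in $\mathcal O$ at time $t_l$. Then $U_0,\dots,U_r$ is an open cover of $K$. For $l\ge1$, the set $U_l$ is disjoint from $B$, and its inclusion in $K$ is homotopic to a map into $\mathcal O$.

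\emph{Step 4: $r\ge1$, and $r\ge n$ if $d\ge2$.}
We use singular cohomology modulo 2. Let $\mu\in H^{n-1}(K,B)$ be the pullback of the generator of $H^{n-1}(M_\epsilon,\partial M_\epsilon)$. Let $\omega_1,\dots,\omega_r$ be any classes of positive degree on $C$, pulled back to $K$.

By Step 3, $\mu$ lifts to $H^*(K,U_0)$. Each $\omega_l$ vanishes on $U_l$, so it lifts to $H^*(K,U_l)$. The product of the lifts lies in $H^*(K,K)=0$, and hence $\mu\,\omega_1\cdots\omega_r=0$. By the K\"unneth theorem, multiplication by $\mu$ is injective on $H^*(C)$. Thus every product of $r$ classes of positive degree on $C$ vanishes. Since $C$ is non-empty, the empty product is non-zero, and so $r\ge1$.

Now let $d\ge2$. The map
\[
C\to(S^{d-1})^{n-1},\qquad p\mapsto\Big(\frac{p_i-p_n}{|p_i-p_n|}\Big)_{i<n},
\]
has a section, which sends $(a_i)_{i<n}$ to $p_i=(i/n)a_i$, $p_n=0$. So it is injective on cohomology. The top classes of the $n-1$ spheres therefore have a non-zero product on $C$, and $r\ge n$.

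\emph{Step 5: if the economy is symmetric and $d\ge2$, then $r>\nu$, where $\nu=(d-1)(n-s)$.}
Identify the communities with the leaves of $s$ complete binary trees, whose numbers of leaves are the powers of two in the binary expansion of $n$. This forest has $n-s$ pairs of sibling edges. Its automorphism group $\mathcal G$ has order $2^{n-s}$ and acts faithfully on the leaves.

Let $\Sigma\cong(S^{d-1})^{n-s}$ be the set of families $(a_e)$ of unit vectors, indexed by the edges, that are opposite on sibling edges. It is a closed manifold of dimension $\nu$, on which $\mathcal G$ acts by permuting the edges. Give the trees distinct base points in the interior of $P$, and let $o(i)$ be the base point of the tree containing leaf $i$. For a small fixed $\beta>0$ put
\[
p_i=o(i)+\beta\sum_e3^{-\operatorname{depth}(e)}a_e ,
\]
where the sum runs along the path from the root to $i$. Two leaves whose paths separate at edges of depth $j$ are at distance at least $\beta3^{-j}$. So this formula defines an equivariant map $\Sigma\to C$. In particular, $\mathcal G$ acts freely on $\Sigma$.

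Let $\mathcal H$ be the space of families of vectors in $\R^{d-1}$ that are indexed by the edges and opposite on siblings. It is an orthogonal representation of $\mathcal G$ of dimension $\nu$. Deleting the last coordinate of each $a_e$ gives an equivariant map $\operatorname{pr}:\Sigma\to\mathcal H$. This map has $2^{n-s}$ zeros. They are non-degenerate and form a single orbit.

Suppose that $r\le\nu$. The sets $U_l$ are invariant under relabelling. For $l\ge1$, split $U_l$ into disjoint open pieces $U_{l,\theta}$, $\theta\in R$, according to the ball reached at time $t_l$. These pieces cover $U_*=U_1\cup\dots\cup U_r$. The vertices of any simplex of their nerve have different indices $l$, so the nerve has dimension at most $\nu-1$. A relabelling that preserves a simplex fixes each of its vertices. It then fixes a state with distinct policies, so it is the identity.

An invariant partition of unity maps $U_*$ equivariantly to the nerve. The group $\mathcal G$ permutes the simplices freely, and the unit sphere of $\mathcal H$ is $(\nu-2)$-connected. Extending over one orbit of simplices at a time, in order of dimension, we map the nerve equivariantly to that sphere. Let $\psi:U_*\to\mathcal H\setminus\{0\}$ be the composite.

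For $\theta\in U_0$, let $\hat m(\theta)\in\partial M_\epsilon$ be the size vector at which its trajectory meets $B$. Let $\chi_0,\chi_*$ be an invariant partition of unity subordinate to $U_0,U_*$. Then
\[
f=\big(\chi_0\,(\hat m-\bar m),\ \chi_*\psi\big):K\to E\oplus\mathcal H
\]
is continuous, equivariant and nowhere zero. On $B$ it equals $(m-\bar m,0)$.

Pull $f$ back to $M_\epsilon\times\Sigma$ and compare it with $f'=(m-\bar m,\operatorname{pr})$. Both define sections of one vector bundle of rank $n-1+\nu$ over $(M_\epsilon\times\Sigma)/\mathcal G$, which is a compact manifold with boundary of that same dimension. The linear homotopy between them has no zeros on the boundary, where its first component is $m-\bar m\ne0$. Such a homotopy preserves the number of zeros, modulo 2, of sections whose zeros are non-degenerate. But $f'$ has one zero on the quotient and $f$ has none. This contradiction shows that $r\ge\nu+1$.
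\end{proof}

\end{document}
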